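# ON CONTINUITY AND PROTO-DIFFERENTIABILITY UNDER ALL PERTURBATIONS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector optimization problems over a compact set, ordered by a closed convex pointed cone with nonempty interior. The efficient solution map or the efficient frontier map is called stable if, near the reference point, it is continuous on a $C^r$ neighborhood of the data. Without convexity or any constraint qualification, we prove that a stable map is Hölder continuous with exponent $1/r^2$ in the uniform norm. When the underlying sets are semialgebraic, stability is necessary and sufficient for the closure of the map to be proto-differentiable along all nearby polynomial problems with smoothly varying coefficients. It then also gives proto-differentiability along every sufficiently smooth perturbation at points of finite type. For the componentwise order, inequality constraints satisfying the Mangasarian–Fromovitz condition, and an efficient value attained only once, we characterize stability by multipliers if $r=1$, or if $r=2$ and the problem is convex.

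*Mathematics Subject Classification*: 90C29, 90C31, 49J53.

*Key words and phrases*: Vector optimization, Efficient solution map, Efficient frontier map, Stability, Error bound, Proto-derivative.

## 1. INTRODUCTION

The perturbation theory of vector optimization has two branches. Stability analysis asks when the efficient sets are continuous [12, 18] or Hölder continuous [2] in the data. Sensitivity analysis, begun by Tanino [16, 17] and Shi [15], asks for their graphical derivatives. The second branch has usually worked under much stronger hypotheses than the first.

Lee and Huy [10] studied when these sets are proto-differentiable in the sense of Rockafellar [13]. For the frontier they assumed convexity, normal efficiency and a qualification condition on the fibers of the objective. To pass to the solutions they assumed that the derivative of the objective is strictly monotone. Luc, Soleimani-damaneh and Zamani [11] obtained semi-differentiability from uniform efficiency, together with an injectivity condition in the case of the solution map. Second-order results were given by Tung [19] and by Bao and Cao [1], who assume an error bound in place of injectivity. These sufficient conditions leave open which qualification condition proto-differentiability actually requires.

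We show that, when differentiability is required under all small perturbations, the answer is continuity. Let $M$ be either the efficient solution map or the efficient frontier map of a problem over a compact set, with an ordering cone that has interior points. Call $M$ stable of order $r$ if, near the reference point, it is continuous at all problems in a $C^r$ neighborhood of the given one.

1. Stability implies a uniform error bound with exponent $1/r$. It is equivalent to Hölder continuity with exponent $1/r^2$ in the uniform norm of the data (Theorem 3.1). No convexity or constraint qualification is needed.
2. Suppose that the constraint sets and the cone are semialgebraic. Then stability implies proto-differentiability along every sufficiently smooth perturbation at points of finite type. The derivative is that of a Taylor polynomial problem of explicit degree (Theorem 4.1). For analytic nominal data, finite type just means that the efficient value is attained finitely often.
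3. In the same setting, stability is necessary and sufficient for the closure of $M$ to be proto-differentiable along all nearby polynomial problems with smoothly varying coefficients (Theorem 4.2).

These results apply at improperly efficient points and to maps that are neither Lipschitz nor semi-differentiable. They do not contain [10, Theorem 3.2], which allows arbitrary convex constraint maps and cones.

The closest precedents that we know are scalar. Kojima [9] characterized the stability of stationary solutions under all $C^2$-small perturbations, and Gfrerer [8] proved Hölder continuity under the Mangasarian–Fromovitz and strong second-order conditions. Dontchev and Rockafellar [4] showed that lower semicontinuity around a point forces Lipschitz behavior for affine variational inequalities over polyhedra. For polynomials of a fixed degree, continuity gives Hölder continuity by the Łojasiewicz inequality, but with an exponent that depends on the degree. Our exponent does not, and this is what allows us to treat smooth data. We use bump perturbations, as in smooth variational principles [3], and approximation of sets to finite order, as in [6].

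Section 2 contains definitions and two elementary lemmas. Section 3 derives the error bound and Hölder continuity. Section 4 treats proto-differentiability and gives examples that delimit the results. Section 5 expresses stability of orders one and two through multipliers.

## 2. PRELIMINARIES

Let $C\subset\mathbb R^n$ be a closed convex pointed cone with nonempty interior, and let $C^*$ be its dual cone. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$ so large that

$$|y|\le\delta\quad\Longrightarrow\quad-\delta e\le y\le\delta e .$$

Open balls are denoted by $B(z,\rho)$, and $d(z,\emptyset)=+\infty$.

Let $\Omega\subset\mathbb R^m$ be a closed ball, $X\subset\Omega$ a compact set, and $K\subset\mathbb R^l$ a nonempty closed set. For an integer $r\ge1$, let $\mathcal P^r=C^r(\Omega,\mathbb R^n\times\mathbb R^l)$, with its usual norm $\|\cdot\|_r$. The uniform norm is $\|\cdot\|_0\le\|\cdot\|_r$. The *data* $p=(f,g)\in\mathcal P^r$ define the problem

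$$(P_p)\qquad\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Gamma(p):=\{x\in X\mid g(x)\in K\}.$$

The case $l=0$ is that of a fixed feasible set $X$.

**Definition 2.1.** A point $x\in\Gamma(p)$ is *efficient* if $w\in\Gamma(p)$ and $f(w)\le f(x)$ imply $f(w)=f(x)$. It is *weakly efficient* if no $w\in\Gamma(p)$ has $f(w)<f(x)$. The set of efficient solutions is $S(p)$, and $E(p)=f(S(p))$ is the *efficient frontier*. For $\gamma>0$, a point $x\in X$ is a *$\gamma$-solution* if $d(g(x),K)\le\gamma$ and no $w\in\Gamma(p)$ has $f(w)\le f(x)-\gamma e$.

We treat both maps together by writing $M(p)=\pi_p(S(p))$. Here $\pi_p$ is the identity if $M=S$, and $\pi_p=f$ if $M=E$. Throughout, $\hat p=(\hat f,\hat g)\in\mathcal P^r$ and

$$\hat x\in S(\hat p),\qquad \hat y=\hat f(\hat x),\qquad \hat z=\pi_{\hat p}(\hat x).$$

Limits of sets are taken in the sense of Painlevé–Kuratowski [14].

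**Definition 2.2.** The map $M$ is *stable of order $r$* at $(\hat p,\hat z)$ if there are open neighborhoods $\mathcal U$ of $\hat p$ in $\mathcal P^r$ and $V$ of $\hat z$ such that

$$V\cap\liminf M(p_\nu)=V\cap\limsup M(p_\nu)=V\cap\operatorname{cl}M(p)$$

whenever $p_\nu\to p$ in $\mathcal U$.

**Definition 2.3.** [13]. For a set $G$ and $a\in\operatorname{cl}G$, the *contingent* and *adjacent cones* are

$$T_G(a)=\Big\{v\ \Big|\ \liminf_{t\to0^+}\frac{d(a+tv,G)}t=0\Big\},\qquad T^b_G(a)=\Big\{v\ \Big|\ \lim_{t\to0^+}\frac{d(a+tv,G)}t=0\Big\}.$$

The set is *approximable* at $a$ if they coincide. A multifunction $\Phi$ is *proto-differentiable* at $0$ relative to $z\in\Phi(0)$ if its graph is approximable at $(0,z)$. The common cone is then the graph of the *proto-derivative* $\Phi'_{0,z}$. The multifunction is *semi-differentiable* there if, for every $\zeta$, the sets $(\Phi(t\zeta')-z)/t$ converge as $t\to0^+$ and $\zeta'\to\zeta$.

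Graphs of efficient sets need not be closed. Approximability at a point of $\operatorname{cl}\operatorname{gph}\Phi$ means proto-differentiability of the *closure* of $\Phi$, the multifunction with that graph.

A *$C^N$ family* is a $C^N$ map $(u,x)\mapsto p(u)(x)$, defined for $x\in\Omega$ and for $u$ near $0$ in some $\mathbb R^d$. It is a *polynomial family* if $p(u)$ is a polynomial in $x$ of bounded degree whose coefficients are arbitrary $C^\infty$ functions of $u$. We write $M\circ p$ for $u\mapsto M(p(u))$.

**Definition 2.4.** Let $F=\{x\in\Gamma(\hat p)\mid\hat f(x)=\hat y\}$ and let $k\ge1$ be an integer. The point $\hat z$ is *of type $k$* for $\hat p$ if $F$ is finite and, for some $c>0$,

$$d(\hat g(x),K)+d(\hat y-\hat f(x),C)\ge c\,d(x,F)^k\qquad\forall x\in X.\tag{2.1}$$

It is *of finite type* if it is of type $k$ for some $k$.

We use the following facts from [5]. Semialgebraic sets are preserved by first-order definitions. So are the sets definable in $\mathbb R_{\rm an}$, which include the semialgebraic sets and the graphs over $\Omega$ of maps analytic near $\Omega$. A bounded function on $(0,\varepsilon)$ in either class has a limit at $0$. By the Łojasiewicz inequality, if $X,K,C$ are semialgebraic, $\hat p$ is analytic near $\Omega$ and $F$ is finite, then $\hat z$ is of finite type.

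**Lemma 2.1.** *Let $a\in\operatorname{cl}G$ and let $G^*$ be semialgebraic. Suppose that every point of either set within distance $t$ of $a$ lies within distance $o(t)$ of the other set. Then $G$ is approximable at $a$ and $T_G(a)=T_{G^*}(a)$.*

*Proof.* For each $v$ we have $d(a+tv,G)=d(a+tv,G^*)+o(t)$. The function $t\mapsto d(a+tv,G^*)/t$ is bounded and semialgebraic, so it converges as $t\to0^+$. ∎

**Lemma 2.2.** *Let $p=(f,g)\in\mathcal P^r$.*

(i) *For each $x\in\Gamma(p)$ there is $w\in S(p)$ with $f(w)\le f(x)$.*

(ii) *Let $Y\subset X$ be compact and let $O\subset\mathbb R^n$ be open, possibly empty. If $f(Y\cap\Gamma(p))\subset O$, then the same holds for all data that are uniformly close enough to $p$ on $Y$.*

(iii) *The data $p$ can be approximated in $\mathcal P^r$ by polynomials that agree with $p$ on a prescribed finite set.*

*Proof.* For (i), take $\lambda\in\operatorname{int}C^*$ and minimize $\langle\lambda,f\rangle$ over the compact set $\{w\in\Gamma(p)\mid f(w)\le f(x)\}$. In (ii), the compact set $p(Y)$ has positive distance from the closed set $(\mathbb R^n\setminus O)\times K$. For (iii), apply the Weierstrass theorem in $C^r$ and correct the finitely many values by fixed interpolation polynomials. ∎

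## 3. ERROR BOUNDS AND HÖLDER CONTINUITY

If an error bound fails badly, a small bump can create an efficient point in a region that had none. Such a point cannot appear continuously. We now make this precise.

**Definition 3.1.** A *polynomial segment* is a path $q_s=(1-s)q_0+sq_1$, $s\in[0,1]$, where $q_0,q_1$ are polynomial data. It *jumps in $V$* if there are $z$ and $\theta>0$ with $\operatorname{cl}B(z,\theta)\subset V$ such that, for every $s$,

$$d(z,M(q_s))\le\theta\qquad\text{or}\qquad d(z,M(q_s))\ge2\theta,$$

and both cases occur.

For a jumping segment, the connectedness of $[0,1]$ gives a point $s^*$ that is a limit of parameters of both kinds. Hence there are $s_\nu,s'_\nu\to s^*$ and $z^*\in V$ with

$$z_\nu\in M(q_{s_\nu}),\qquad z_\nu\to z^*,\qquad d(z^*,M(q_{s'_\nu}))\ge\theta.\tag{3.1}$$

In the next two lemmas we assume the following, for some $0<\kappa\le1$.

**(J)** *No polynomial segment in $\{p\mid\|p-\hat p\|_r<4\kappa\}$ jumps in $B(\hat z,4\kappa)$.*

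On each Euclidean space fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$ that is positive exactly on the open unit ball. There is $A\ge1$ such that, whenever $\|p-\hat p\|_r<\kappa$ and $0<\rho\le1$, the objective $f$ is $A$-Lipschitz and

$$\|\chi((\pi_p-z)/\rho)\|_r\le A\rho^{-r},\qquad\|\chi((\cdot-w)/\rho)\|_r\le A\rho^{-r}\qquad\forall z,w.\tag{3.2}$$

**Lemma 3.1.** *Under* (J) *there is $L>0$ with the following property. Let $\|p-\hat p\|_r<\kappa$, and let $x$ be a $\gamma$-solution of $(P_p)$ with $z=\pi_p(x)\in B(\hat z,3\kappa)$ and $L\gamma^{1/r}\le\kappa$. Then*

$$d(z,M(p))\le L\gamma^{1/r}.\tag{3.3}$$

*Proof.* Put $5\rho=L\gamma^{1/r}$ and suppose that $d(z,M(p))>5\rho$. Choose $b$ with $|b|\le\gamma$ and $g(x)+b\in K$. With $\chi_j=\chi((\pi_p-z)/(j\rho))$, define

$$p_s=(f_s,g_s)=\big(f+\gamma\chi_5e-2s\gamma\chi_1e,\ \ g+s\chi_1b\big),\qquad s\in[0,1].$$

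Since $\gamma=(5/L)^r\rho^r$, (3.2) allows us to fix $L$, depending only on $A,e,r,\kappa$, so that

$$\|p_s-p\|_r<\kappa,\qquad\|p_s-p\|_0<\rho/4 .$$

Consider the compact sets

$$Y=\{v\in X\mid|\pi_p(v)-z|\ge\rho\},\qquad Z=\{v\in X\mid|\pi_p(v)-z|\le4\rho\}.$$

We have $p_s=p_0$ on $Y$, $p_s=p$ on $S(p)$, and $\Gamma(p_0)=\Gamma(p)$.

For $v\in Z\cap\Gamma(p_0)$, Lemma 2.2(i) gives $w\in S(p)$ with $f(w)\le f(v)<f_0(v)$. By compactness there is a finite set $W\subset S(p)$ such that

$$f_0(Z\cap\Gamma(p_0))\subset f(W)+\operatorname{int}C.\tag{3.4}$$

Next, $x\in\Gamma(p_1)$ and $f_1(x)=f(x)-\gamma e$. On $Y$ we have $g_1=g$ and $f_1\ge f$. Since $x$ is a $\gamma$-solution,

$$f_1(Y\cap\Gamma(p_1))\cap(f_1(x)-C)=\emptyset.\tag{3.5}$$

For $i=0,1$ choose polynomials $q_i$ with $\|q_i-p_i\|_r<\varepsilon$ and $q_i=p_i$ on $W\cup\{x\}$. The same two relations then hold between $q_s$ and $p_s$ for all $s$. If $\varepsilon$ is small, the segment lies in the ball of (J), and $|\pi_{q_s}-\pi_p|<\rho/2$ on $X$.

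The points of $W$ are feasible for each $q_s$, with unchanged values. Apply Lemma 2.2(ii) to (3.4), on $Z$ and on $Z\cap Y$. For small $\varepsilon$ this gives

$$S(q_0)\cap Z=\emptyset,\qquad S(q_s)\cap Z\cap Y=\emptyset\quad\forall s.$$

Likewise, (3.5) and Lemma 2.2(i), (ii) show that $S(q_1)$ has a point outside $Y$.

It follows that $d(z,M(q_s))$ is always at most $3\rho/2$ or at least $7\rho/2$. The first case occurs at $s=1$ and the second at $s=0$. This contradicts (J), with $\theta=3\rho/2$. ∎

The next lemma takes the place of a constraint qualification. It says that a point which strictly improves on an efficient solution must violate the constraints by a definite amount.

**Lemma 3.2.** *Under* (J) *there is $c\in(0,1]$ with the following property. Let $\|p-\hat p\|_r<\kappa$, $x\in S(p)$ and $z=\pi_p(x)\in B(\hat z,3\kappa)$. If $w\in X$, $0<\gamma\le1$ and $f(w)\le f(x)-\gamma e$, then*

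$$d(g(w),K)\ge c\gamma^r.$$

*Proof.* Put $\rho=\kappa\gamma/(8A)$ and

$$Z=\{v\in X\mid|v-w|\le\rho\},\qquad Y=\{v\in X\mid|v-w|\ge\rho,\ |v-x|\ge\rho/(2A)\}.$$

On $Z$ we have $f\le f(x)-\frac78\gamma e$. Hence $Z\cap\Gamma(p)=\emptyset$, and in particular $x\notin Z$.

Suppose that $g(w)+b\in K$ with $|b|<c\gamma^r$. For $\tau>0$ define

$$p_s=\big(f+\tau|\cdot-x|^2e,\ \ g+s\chi((\cdot-w)/\rho)\,b\big).$$

Fix $c$ so that $Ac(8A/\kappa)^r<\kappa$. For $i=0,1$ choose polynomials $q_i$ with $\|q_i-p_i\|_r<\varepsilon$ that agree with $p_i$ at $x$ and $w$. Let $f^s$ be the objective of $q_s$. By (3.2), if $\tau$ and then $\varepsilon$ are small, the segment lies in the ball of (J) and $\|f^s-f\|_0<\rho/4$. There are two cases.

*Case 1: $\Gamma(q_s)$ contains a point $v\in Z$.* Then $f^s(v)\le f(x)-\frac34\gamma e$. Any $x'\in X$ with $|\pi_{q_s}(x')-z|<2\rho$ satisfies

$$|f^s(x')-f(x)|\le2A\rho+\rho/4<\gamma/2,$$

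so $f^s(v)<f^s(x')$. Therefore $d(z,M(q_s))\ge2\rho$.

*Case 2: $\Gamma(q_s)\cap Z=\emptyset$.* Since $q_s(x)=p(x)$, there is $x'\in S(q_s)$ with $f^s(x')\le f(x)$. On $Y$ we have $p_s=p_0$. Because $x$ is efficient, no $v\in Y\cap\Gamma(p_0)$ satisfies $f(v)+\tau|v-x|^2e\le f(x)$. By Lemma 2.2(ii), $x'\notin Y$ if $\varepsilon$ is small, uniformly in $s$. Hence $|x'-x|<\rho/(2A)$, and so $d(z,M(q_s))\le\rho$.

Case 1 occurs at $s=1$. Case 2 occurs at $s=0$ for small $\varepsilon$, by Lemma 2.2(ii) with $O=\emptyset$. This contradicts (J). ∎

**Theorem 3.1.** *For $M=S$ or $M=E$, the following properties are equivalent:*

(i) *$M$ is stable of order $r$ at $(\hat p,\hat z)$;*

(ii) (J) *holds for some $\kappa$;*

(iii) *there are $L'>0$ and open neighborhoods $\mathcal U\subset\mathcal P^r$ of $\hat p$ and $V$ of $\hat z$ such that*

$$d(z,M(q))\le L'\,\|p-q\|_0^{1/r^2}\qquad\forall p,q\in\mathcal U,\ \forall z\in M(p)\cap V.\tag{3.6}$$

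*In this case the error bound of Lemma 3.1 holds. Moreover, the exponent in (3.6) can be replaced by $1/r$ when $p$ and $q$ have the same constraint function.*

*Proof.* The relations (3.1) are incompatible with Definition 2.2, so (i) implies (ii). Applying (3.6) to the pairs $(p,p_\nu)$ and $(p_\nu,p)$ shows that (iii) implies (i).

Assume (ii). Let $V=B(\hat z,\kappa)$ and let $\mathcal U$ be a sufficiently small ball about $\hat p$. Take $p=(f,g)$ and $q=(f',g')$ in $\mathcal U$ with $\delta=\|p-q\|_0>0$. Let $x\in S(p)$ and $z=\pi_p(x)\in V$. Put $\gamma=(2\delta/c)^{1/r}$, so that $2\delta\le\gamma\le1$.

Suppose that some $w\in\Gamma(q)$ has $f'(w)\le f'(x)-2\gamma e$. Then $f(w)\le f(x)-\gamma e$ and $d(g(w),K)\le\delta<c\gamma^r$, contrary to Lemma 3.2. Since also $d(g'(x),K)\le\delta$, the point $x$ is a $2\gamma$-solution of $(P_q)$. Lemma 3.1 gives

$$d(z,M(q))\le\delta+L(2\gamma)^{1/r},$$

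which proves (3.6). If $g'=g$, then $x$ is a $3\delta$-solution of $(P_q)$, and Lemma 3.1 gives the exponent $1/r$. ∎

## 4. PROTO-DIFFERENTIABILITY OF STABLE MAPS

In this section $X$, $K$ and $C$ are semialgebraic. This covers equality, inequality, semidefinite and complementarity constraints. The data themselves need not be semialgebraic.

Suppose that $F=\{x_1,\dots,x_J\}$ is finite and that $p(\cdot)$ is a $C^N$ family with $p(0)=\hat p$. Choose small disjoint closed balls about the points $x_i$, and let $X^*$ be the part of $X$ in their union. On the $i$-th ball, let $q(u)(x)$ be the Taylor polynomial of degree $N$ of $p$ at $(0,x_i)$. We call the problem with data $q(u)$ on $X^*$ the *Taylor problem of degree $N$*, and denote its solution or frontier map by $M^*(u)$. The graph of $M^*$ is semialgebraic.

**Theorem 4.1.** *Let $M=S$ or $M=E$, and assume the following:*

(i) *$M$ is stable of order $r$ at $(\hat p,\hat z)$;*

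(ii) *$\hat z$ is of type $k$ for $\hat p$;*

(iii) *$p(\cdot)$ is a $C^N$ family with $p(0)=\hat p$, where $N=kr^2$.*

*Then $M\circ p$ is proto-differentiable at $0$ relative to $\hat z$, and*

$$(M\circ p)'_{0,\hat z}=(M^*)'_{0,\hat z},$$

*where $M^*$ belongs to the Taylor problem of degree $N$. In particular, the proto-derivative has a semialgebraic graph.*

*Proof.* Since $N\ge k$, inequality (2.1) holds on $X^*$ for the data $q(0)$, with $c/2$ in place of $c$, provided that the balls are small.

Fix a $C^\infty$ function $\omega:\mathbb R^m\to[0,1]$ that equals $1$ exactly on the closed unit ball and vanishes outside $B(0,2)$. Let $t>0$ be small and $|u|\le t$. Put $\rho=Rt^{1/k}$, where $R\ge1$ is chosen below, and

$$\tilde p=p(u)+\sum_i\omega((\cdot-x_i)/\rho)\,\big(q(u)-p(u)\big).$$

On the supports of the cutoff functions, the derivatives of $q-p$ of order $j\le N$ are $o(\rho^{N-j})$. Hence, uniformly in $|u|\le t$,

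$$\|\tilde p-p(u)\|_r=o(\rho^{N-r})=o(1),\qquad\|\tilde p-p(u)\|_0=o(\rho^N)=o(t^{r^2}).\tag{4.1}$$

We claim that, for small $t$,

$$M(\tilde p)\cap B(\hat z,2t)=M^*(u)\cap B(\hat z,2t).\tag{4.2}$$

The data $\tilde p$ and $q(u)$ differ uniformly from $\hat p$ and $q(0)$, respectively, by $O(t)$. Once $t$ is small, the constants here do not depend on $R$. So there is $R_0$, independent of $R$, such that in either problem every solution contributing to (4.2) belongs to the level set

$$\{x\text{ feasible}\mid\text{the objective at }x\text{ is}\le\hat y+R_0te\}.$$

By (2.1) for $\hat p$ and for $q(0)$, both level sets lie within distance $Rt^{1/k}$ of $F$, if $R$ is chosen large enough. In that region $\tilde p=q(u)$. Thus the level sets coincide and carry the same objective. Each contains every feasible point that dominates one of its members, so they contain the same efficient solutions. This proves (4.2).

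By (4.1), both $\tilde p$ and $p(u)$ lie in the neighborhood $\mathcal U$ of (3.6). Hence every point of $M(p(u))$ or $M(\tilde p)$ within distance $t$ of $\hat z$ is within distance $o(t)$ of the other set. In view of (4.2), Lemma 2.1 applies to the graphs of $M\circ p$ and $M^*$. ∎

The next theorem shows that stability is exactly the condition required.

**Theorem 4.2.** *For $M=S$ or $M=E$, the following properties are equivalent:*

(i) *$M$ is stable of order $r$ at $(\hat p,\hat z)$;*

(ii) *there are open neighborhoods $\mathcal U\subset\mathcal P^r$ of $\hat p$ and $V$ of $\hat z$ such that, for every polynomial family with $p(0)\in\mathcal U$, the graph $G$ of $M\circ p$ is approximable at every point $(0,z)\in\operatorname{cl}G$ with $z\in V$;*

(iii) *property* (ii) *holds for families with one real parameter.*

*In this case $\mathcal U$ and $V$ can be chosen so that, for every $C^\infty$ family with $p(0)\in\mathcal U$, the map $M\circ p$ is proto-differentiable at $0$ relative to every $z\in M(p(0))\cap V$ of finite type.*

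*Proof.* Assume (i) and take $\mathcal U,V$ from (3.6). The last assertion follows from Theorem 4.1, because $M$ is stable at every point of its graph in $\mathcal U\times V$.

Given a polynomial family, let $q(u)$ be obtained by replacing each coefficient by its Taylor polynomial of degree $r^2$ at $u=0$. The graph of $M\circ q$ is semialgebraic. For small $u$ we have $p(u),q(u)\in\mathcal U$ and $\|p(u)-q(u)\|_0=o(|u|^{r^2})$. Now (3.6) and Lemma 2.1 give (ii), and (ii) contains (iii).

Assume (iii), and suppose that a polynomial segment in $\mathcal U$ jumps in $V$. Take sequences as in (3.1) and put $t_\nu=16^{-\nu}$. After passing to subsequences in (3.1), we may assume that

$$|s_\nu-s^*|+|s'_\nu-s^*|+|z_\nu-z^*|\le t_\nu^{\,\nu}.$$

Let $\beta:\mathbb R\to[0,1]$ be $C^\infty$, supported in $(1/2,2)$ and equal to $1$ near $1$. Define

$$s(u)=s^*+\sum_{\nu\ge1}\Big[(s_\nu-s^*)\,\beta(u/t_\nu)+(s'_\nu-s^*)\,\beta(4u/t_\nu)\Big].$$

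The supports are disjoint, so $s(u)\in[0,1]$. The series converges uniformly with all its derivatives. Thus $p(u)=q_{s(u)}$ is a polynomial family in $\mathcal U$.

The graph $G$ of $M\circ p$ contains the points $(t_\nu,z_\nu)$. Hence $(0,z^*)\in\operatorname{cl}G$ and $(1,0)\in T_G(0,z^*)$. On the other hand, if $\zeta_\nu\to1$, then $s(t_\nu\zeta_\nu/4)=s'_\nu$ for large $\nu$. By (3.1), $(1,0)\notin T^b_G(0,z^*)$, contrary to (iii).

Therefore (J) holds for small $\kappa$, and Theorem 3.1 gives (i). ∎

For stability of order one we can say more about $C^1$ families, the class considered in [10]. For such a family $p(u)=(f(u),g(u))$, let $\Lambda(u)=f(u)(\Gamma(p(u)))$. For $\Delta\subset\mathbb R^n$, let $E^w(\Delta)=\Delta\setminus(\Delta+\operatorname{int}C)$ be its set of weakly efficient points. Part (b) below gives conditions under which the outer approximation in [10, Theorem 4.2] is exact.

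**Theorem 4.3.** *Let $M$ be stable of order $1$ at $(\hat p,\hat z)$, and let $p(\cdot)$ be a $C^1$ family with $p(0)=\hat p$.*

(a) *If $\hat p$ is analytic near $\Omega$, then $M\circ p$ is semi-differentiable at $0$ relative to $\hat z$, whether or not $F$ is finite.*

(b) *Let $M=E$. Suppose that $\Lambda$ is semi-differentiable at $0$ relative to $\hat y$, and that the contingent cone to $\operatorname{gph}(\Lambda+C)$ at $(0,\hat y)$ is the graph of $\Lambda'_{0,\hat y}+C$. Then $E\circ p$ is semi-differentiable there and*

$$(E\circ p)'_{0,\hat y}(\zeta)=E^w(\Lambda'_{0,\hat y}(\zeta))\qquad\forall\zeta\in\mathbb R^d.$$

*Proof.* (a) By (3.6), for $p,q$ near $\hat p$ in $\mathcal P^1$ and $z$ near $\hat z$,

$$|d(z,M(p))-d(z,M(q))|\le L'\|p-q\|_0 .$$

Fix $\zeta$, $\eta$ and $\varepsilon>0$. Choose a polynomial $h$ within $\varepsilon$ of $\nabla_up(0)\zeta$ in the uniform norm. For small $t>0$, the function

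$$t\mapsto d(\hat z+t\eta,M(\hat p+th))/t$$

is bounded and definable in $\mathbb R_{\rm an}$, so it converges. As $t\to0^+$ and $\zeta'\to\zeta$, it differs from $d(\hat z+t\eta,M(p(t\zeta')))/t$ by at most $L'\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the latter quotient also converges. Pointwise convergence of distance functions gives convergence of the sets [14, Chapter 4].

(b) Let $t_\nu\to0^+$ and $\zeta_\nu\to\zeta$. Suppose that $\hat y+t_\nu\eta_\nu\in E(p(t_\nu\zeta_\nu))$ and $\eta_\nu\to\eta$. Then $\eta\in\Lambda'_{0,\hat y}(\zeta)$. As in [10], this set contains no $\eta'<\eta$, since semi-differentiability would produce feasible values dominating $\hat y+t_\nu\eta_\nu$.

Conversely, let $\eta\in E^w(\Lambda'_{0,\hat y}(\zeta))$. Choose $x_\nu\in\Gamma(p(t_\nu\zeta_\nu))$ with values $\hat y+t_\nu\eta_\nu$, where $\eta_\nu\to\eta$. For each $\varepsilon>0$, the point $x_\nu$ is an $\varepsilon t_\nu$-solution for large $\nu$, since otherwise $\eta-\varepsilon e\in\Lambda'_{0,\hat y}(\zeta)+C$. By (3.3), the distance from $\hat y+t_\nu\eta_\nu$ to $E(p(t_\nu\zeta_\nu))$ is $o(t_\nu)$. ∎

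The first example shows that continuity along a single family is not enough.

**Example 4.1.** Let $C=\mathbb R_+$ and $l=0$, and let $X$ be the closed unit disc. Put $\vartheta(u)=(\cos\log|u|,\sin\log|u|)$ and

$$f(u)(x)=(|x|^2-u^2)^2-\exp(-1/u^2)\,\langle x,\vartheta(u)\rangle,\qquad f(0)(x)=|x|^4.$$

This is a polynomial family, and $0$ is of type $4$. For small $u\ne0$ the unique minimizer is $\rho(u)\vartheta(u)$, where $\rho(u)/|u|\to1$. So $S\circ p$ is single-valued and continuous near $0$, but it is not proto-differentiable at $0$.

The second example shows that a stable map need not be Lipschitz or semi-differentiable, and that $C^1$ families do not suffice when $r=2$.

**Example 4.2.** Let $C=\mathbb R^3_+$, $l=0$, $X=[-\frac14,\frac14]^2\times\{0,1\}$, $\hat x=0$ and

$$\hat f(x)=(x_1,\ x_2,\ -x_1-x_2+x_1x_2x_3).$$

Here $F$ has two points, so $\hat x$ is of finite type. Let $f$ be $C^2$-close to $\hat f$. Near the origin, the images of the two squares are graphs of functions $\varphi_0,\varphi_1$ with negative partial derivatives, which depend continuously on $f$. A point $x\in X$ near $0$ is efficient exactly when $\varphi=\varphi_1-\varphi_0$ is nonnegative at $(f_1(x),f_2(x))$. The Hessian of $\varphi$ is indefinite, so locally $\{\varphi\ge0\}=\operatorname{cl}\{\varphi>0\}$. Hence $S$ is stable of order $2$, and it is proto-differentiable along every $C^\infty$ family through $\hat f$.

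Now subtract $a(u)x_3$ from the third objective. Near $0$ the solution set becomes $\{x_3=0,\ x_1x_2\ge a(u)\}$. For $a(u)=u$, its distance from $0$ is $\sqrt{2u}$ when $u>0$. So the exponent $1/r$ in Theorem 3.1 is attained, and semi-differentiability fails in the direction $\zeta=0$. For the $C^1$ function $a(u)=u^2\sin\log|u|$, the vector $(1,0)$ is contingent but not adjacent to the graph.

The third example, of a kind going back to [7], shows that finite type cannot be omitted from Theorem 4.1.

**Example 4.3.** Let $\sigma(x_1)=\exp(-1/x_1^2)$ and $\phi(\sigma)=\sigma(2+\sin\log\sigma)$, both extended by $0$ at $0$. On the closed unit disc, minimize $x_2$ subject to

$$\sigma(x_1)-u\le x_2,\qquad-\phi(\sigma(x_1))\le x_2 .$$

This is a $C^\infty$ family, and $E$ is stable of order $1$ by Theorem 5.1 below. Since $\phi$ is increasing, the optimal value at $u=\sigma+\phi(\sigma)$ is $-\phi(\sigma)$ for small $\sigma>0$. This value is Lipschitz in $u$, but its ratio to $u$ has no limit. Hence $E\circ p$ is not proto-differentiable at $0$.

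## 5. MULTIPLIER CRITERIA FOR STABILITY

In this section $r\in\{1,2\}$, $X=\Omega$ and $K=-\mathbb R^l_+$. We assume that $F=\{\hat x\}\subset\operatorname{int}\Omega$. We also assume the Mangasarian–Fromovitz condition: some vector $v$ has $\nabla\hat g_j(\hat x)v<0$ whenever $\hat g_j(\hat x)=0$.

A *multiplier* is a nonzero pair $(\lambda,\mu)\in C^*\times\mathbb R^l_+$ with $\langle\mu,\hat g(\hat x)\rangle=0$ and $\nabla\hat{\mathcal L}(\hat x)=0$, where $\hat{\mathcal L}=\langle\lambda,\hat f\rangle+\langle\mu,\hat g\rangle$. Multipliers exist by the Fritz John rule, and each has $\lambda\ne0$. We call a multiplier *improper* if $\lambda\notin\operatorname{int}C^*$. Put

$$H(\mu)=\{h\in\mathbb R^m\mid\nabla\hat f(\hat x)h\in-C,\ \ \mu_j\nabla\hat g_j(\hat x)h=0\ \ \forall j\},$$

and consider the following conditions on a multiplier:

$(Q_1)$ $\ H(\mu)=\{0\}$;

$(Q_2)$ $\ \nabla^2\hat{\mathcal L}(\hat x)(h,h)>0$ for all $h\in H(\mu)\setminus\{0\}$.

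**Theorem 5.1.** *Under the assumptions of this section, the following assertions hold.*

(a) *If every multiplier satisfies $(Q_r)$, then $S$ is stable of order $r$ at $(\hat p,\hat x)$, and $\hat x$ is of type $r$.*

(b) *If every improper multiplier satisfies $(Q_r)$, then $E$ is stable of order $r$ at $(\hat p,\hat y)$.*

*Proof.* Let $M=S$ in (a) and $M=E$ in (b). Since $F=\{\hat x\}$, compactness shows that the points $w\in\Gamma(p)$ with $f(w)\le y$ are close to $\hat x$ when $(p,y)$ is close to $(\hat p,\hat y)$.

We claim that, for $p$ near $\hat p$ and every weakly efficient $x$ with $f(x)$ near $\hat y$,

$$w\in\Gamma(p),\ f(w)\le f(x)\quad\Longrightarrow\quad\pi_p(w)=\pi_p(x).\tag{5.1}$$

Otherwise there are counterexamples $p_\nu=(f_\nu,g_\nu)\to\hat p$ and $x_\nu\ne w_\nu$, both tending to $\hat x$. No vector $v$ satisfies both

$$f_\nu(w_\nu)-f_\nu(x_\nu)+\nabla f_\nu(w_\nu)v<0,\qquad g_\nu(w_\nu)+\nabla g_\nu(w_\nu)v\in-\operatorname{int}\mathbb R^l_+,$$

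since $w_\nu+tv$ would then be feasible and strictly dominate $x_\nu$ for small $t>0$. Separation gives a unit pair $(\lambda_\nu,\mu_\nu)\in C^*\times\mathbb R^l_+$ whose Lagrangian $\mathcal L_\nu$ satisfies

$$\nabla\mathcal L_\nu(w_\nu)=0,\qquad\langle\lambda_\nu,f_\nu(w_\nu)-f_\nu(x_\nu)\rangle=0,\qquad\langle\mu_\nu,g_\nu(w_\nu)\rangle=0.$$

Along a subsequence these pairs converge to a multiplier $(\lambda,\mu)$, and $(w_\nu-x_\nu)/|w_\nu-x_\nu|\to h$ with $\nabla\hat f(\hat x)h\in-C$. In case (b) we have $f_\nu(w_\nu)\ne f_\nu(x_\nu)$, so $\lambda_\nu\notin\operatorname{int}C^*$ and the limit is improper. Moreover,

$$\mathcal L_\nu(x_\nu)-\mathcal L_\nu(w_\nu)=\langle\mu_\nu,g_\nu(x_\nu)\rangle\le0.\tag{5.2}$$

The left side is $o(|w_\nu-x_\nu|)$, and hence so is each of the nonpositive terms $\mu_{\nu j}g_{\nu j}(x_\nu)$. As $\mu_{\nu j}g_{\nu j}(w_\nu)=0$, we obtain $\mu_j\nabla\hat g_j(\hat x)h=0$. Thus $h\in H(\mu)\setminus\{0\}$, which contradicts $(Q_1)$. If $r=2$, Taylor expansion of (5.2) at $w_\nu$ gives $\nabla^2\hat{\mathcal L}(\hat x)(h,h)\le0$, which contradicts $(Q_2)$. This proves (5.1).

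Continuity now follows by the classical argument of [12, 18]. Let $p_\nu\to p$, with $p$ near $\hat p$. By the Mangasarian–Fromovitz condition, each point of $\Gamma(p)$ near $\hat x$ is a limit of strictly feasible points, and so of points of $\Gamma(p_\nu)$. Therefore any cluster point $x$ of points of $S(p_\nu)$, with $\pi_p(x)$ near $\hat z$, is weakly efficient. It is efficient by (5.1).

Conversely, let $x\in S(p)$ with $\pi_p(x)$ near $\hat z$. Approximate $x$ by points of $\Gamma(p_\nu)$, and dominate these by points $w_\nu\in S(p_\nu)$. By (5.1), every cluster point $w$ of $(w_\nu)$ has $\pi_p(w)=\pi_p(x)$. Hence $\pi_{p_\nu}(w_\nu)\to\pi_p(x)$, and $M$ is stable.

Finally, suppose in case (a) that (2.1) fails for $k=r$. Then its left side is $o(|x_\nu-\hat x|^r)$ along some sequence $x_\nu\to\hat x$, $x_\nu\neq\hat x$, with a limiting unit direction $h$. We get $\nabla\hat f(\hat x)h\in-C$ and $\nabla\hat g_j(\hat x)h\le0$ for all active $j$. For any multiplier, $\nabla\hat{\mathcal L}(\hat x)h=0$ now forces $h\in H(\mu)$. In addition, $\hat{\mathcal L}(x_\nu)-\hat{\mathcal L}(\hat x)\le o(|x_\nu-\hat x|^r)$. This contradicts $(Q_r)$. ∎

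The converse rests on a local modification of the data, in the spirit of [9].

**Theorem 5.2.** *In addition to the assumptions of this section, let $C=\mathbb R^n_+$. If $r=2$, suppose that all $\hat f_i$ and $\hat g_j$ are convex. Then:*

(a) *$S$ is stable of order $r$ at $(\hat p,\hat x)$ if and only if every multiplier satisfies $(Q_r)$;*

(b) *$E$ is stable of order $r$ at $(\hat p,\hat y)$ if and only if every improper multiplier satisfies $(Q_r)$.*

*Proof.* Only necessity remains. Take $\hat x=0$ and $e=(1,\dots,1)$. Let $(\lambda,\mu)$ violate $(Q_r)$ at a unit vector $h$, and normalize it by $\langle\lambda,e\rangle=1$. Put $I=\{i\mid\lambda_i>0\}$ and $J=\{j\mid\mu_j>0\}$.

The gradients at $0$ of $\hat f_i$, $i\in I$, and of $\hat g_j$, $j\in J$, annihilate $h$. If $r=2$, so do their Hessians, by convexity. Hence their Taylor polynomials of degree $r$ are constant in the direction $h$.

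Let $T\hat p$ be the Taylor polynomial of degree $r$ of $\hat p$ at $0$. With $\omega$ as in the proof of Theorem 4.1, put

$$(f^\rho,g^\rho)=\hat p+\omega(\cdot/\rho)(T\hat p-\hat p).$$

As $\rho\to0$, these data tend to $\hat p$ in $\mathcal P^r$, with uniform error $o(\rho^r)$. Let

$$\psi(x)=\omega(2x)\,|x-\langle h,x\rangle h|^2+(1-\omega(2x))\,|x|^r,\qquad\psi_\rho=\rho^r\psi(\cdot/\rho).$$

The functions $\psi_\rho$ are nonnegative and bounded in $C^r(\Omega)$ for $\rho\le1$. They equal $|x|^r$ for $|x|\ge\rho$ and vanish exactly on $\Sigma=[-\rho/2,\rho/2]\,h$. Define $p=(f,g)$ by

$$f_i=f_i^\rho+\varepsilon\psi_\rho\ \ (i\in I),\qquad f_i=f_i^\rho+\varepsilon\psi_\rho-\tau\langle h,\cdot\rangle\ \ (i\notin I),$$

$$g_j=g_j^\rho\ \ (j\in J),\qquad g_j=g_j^\rho-\tau\ \ (j\notin J).$$

First choose $\varepsilon>0$ small. Next choose $\rho_0>0$ with $\hat{\mathcal L}(x)-\hat{\mathcal L}(0)\ge-\frac\varepsilon2|x|^r$ for $|x|\le\rho_0$. Then choose $\tau>0$ small, and finally $\rho$ small. In this way $p$ can be made arbitrarily close to $\hat p$. The point $0$ is feasible and $f(0)=\hat y$.

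We show that every $x\in\Gamma(p)$ with $f(x)\le\hat y$ lies in $\Sigma$. The case $|x|\ge\rho_0$ is excluded by the efficiency of $\hat x$ and Lemma 2.2(ii), applied to $(\hat f+\varepsilon|\cdot|^re,\hat g)$. Further, the Lagrangian $\mathcal L=\langle\lambda,f\rangle+\langle\mu,g\rangle$ satisfies $\mathcal L(x)\le\mathcal L(0)$. But

$$\mathcal L(x)-\mathcal L(0)\ge\tfrac\varepsilon2|x|^r-o(\rho^r)>0\quad\text{if }\rho\le|x|\le\rho_0,$$

and $\mathcal L(x)-\mathcal L(0)\ge\varepsilon\psi_\rho(x)$ if $|x|\le\rho$. So $x\in\Sigma$. Since $f_i=\hat y_i$ on $\Sigma$ for $i\in I$, the point $0$ is weakly efficient. It is thus a $\gamma$-solution for every $\gamma>0$.

On $\operatorname{cl}B(0,\rho/2)$, the functions $f_i$, $i\in I$, and $g_j$, $j\in J$, are constant in the direction $h$. There the other constraints are inactive, and the other objectives decrease strictly in the direction $h$.

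If the multiplier is improper, then $I\ne\{1,\dots,n\}$. Hence $B(0,\rho/2)$ contains no efficient solution, and $0$ is the only feasible point with value $\hat y$. Thus $0\notin\operatorname{cl}S(p)$ and $\hat y\notin\operatorname{cl}E(p)$. By (3.3), neither map is stable.

If $I=\{1,\dots,n\}$, subtract $\delta\langle h,\cdot\rangle e$ from $f$, where $\delta>0$. Then $0$ is an $O(\delta)$-solution, while $B(0,\rho/2)$ contains no efficient solution. Letting $\delta\to0^+$ contradicts (3.3) for $S$. ∎

Theorems 4.2 and 5.2 together give multiplier conditions that are necessary and sufficient for property (ii) of Theorem 4.2. Theorems 4.1, 4.3(a) and 5.1 give the following consequence for nonconvex problems.

**Corollary 5.1.** *In addition to the assumptions of this section, let $C$ be semialgebraic.*

(a) *If every multiplier satisfies $(Q_2)$, then along every $C^8$ family with $p(0)=\hat p$, the maps $S\circ p$ and $E\circ p$ are proto-differentiable at $0$ relative to $\hat x$ and $\hat y$, respectively.*

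(b) *If $\hat p$ is analytic near $\Omega$ and every improper multiplier satisfies $(Q_2)$, then $E\circ p$ is proto-differentiable at $0$ relative to $\hat y$ along every $C^\infty$ family with $p(0)=\hat p$. If there is no improper multiplier, it is semi-differentiable there along every such $C^1$ family.*

The absence of improper multipliers is the multiplier form of the normal efficiency assumed in [10, 17]. It is the case in which the criterion for the frontier holds vacuously.
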